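# Incumbents, Optimists, and Half-Spaces: How Well Can a Myopic Rule Do?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

In this paper we ask how much of the optimality of myopic retention survives when there are more than two types of agent. The setting is the basic model of Banks and Sundaram (1990). A principal with discount factor $\delta$ observes the rewards generated by an ***incumbent***. In each period she may replace him with a ***challenger***, whose type is drawn from a known distribution over $K$ types. Banks and Sundaram prove that when $K=2$ she should simply employ whichever agent has the higher current expected reward. They also give a three-type example in which this rule fails.

The example leaves open whether the fault lies with myopia itself, or only with the parameters the myopic principal has been given. Suppose we may give her any prior, any utility for rewards, and any bias for or against the incumbent. Each choice produces a ***linear rule***, one that retains the incumbent on a half-space of beliefs. We assume rewards are nonnegative, and measure the ***loss*** of a rule by the ratio of the optimal value to its own. Write $H=1/(1-\delta)$. We show that the best linear rule has loss at most
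$$\min\{9K,\ 1+\ln H\}.$$
We then construct instances, in which some rewards rule out some types, showing that the first term is sharp up to a constant and the second up to a factor of order $\ln\ln H$.

The question arises naturally when the model describes repeated elections. The retrospective voter of Fiorina (1981) uses the incumbent's record to forecast the next term, and does not calculate the value of information. Our upper bound says that a suitable optimism about officeholders replaces much of that calculation. Our lower bounds say that no choice of prior or preferences replaces all of it.

The closest results are those of Banks and Sundaram (1990, 1992a, 1992b), whose theorems on myopic optimality concern two types. The same is true of the recent treatment in *Finding a Population Having the Better Distribution* (2027). Bayati et al. (2020) bound the regret of greedy play when arms are plentiful, and Banihashem et al. (2023) study myopic agents with optimistic or pessimistic estimates. In Bayesian stopping problems, convexity of the stopping region is classical (Lovejoy (1987)), and Krishnamurthy (2011) gives methods for finding a best linear approximation to its boundary. We know of no earlier bound, in either direction, on the worst-case loss of the *best* half-space in this model.

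Section 2 describes the model. An example there shows that a myopic principal with the correct prior can have loss $H/40$ with three types, whatever standard she demands of the incumbent. Section 3 proves the upper bound (Theorem 1). Only the prior and the standard need to be changed; the principal keeps her true preferences.

Sections 4 to 6 contain the lower bounds. Since the optimal dismissal region is convex, one might hope to approximate it by a polyhedron with a few faces, so we allow any intersection of $m$ half-spaces. Theorem 2 gives, for odd $K\ge5$ and $\delta$ near one, instances in which every such rule has loss at least any prescribed number below $(K-1)/(2m+2)$. Theorem 3 lets the number of types grow with $H$, and obtains a loss of order $\ln H/\ln\ln H$, even when $m$ is a fixed power of $\ln H$.

The densities in these instances vanish on parts of the reward interval, which relaxes the common support assumption of Banks and Sundaram. With everywhere positive densities we obtain the same bounds against myopic rules whose prior is bounded below by a prescribed multiple of the true one. Section 7 lists what remains open.

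## 2. The basic model

### 2.1 Notation and assumptions

Agents' types are drawn independently from a known distribution $\pi$ on $K\ge2$ types, with every $\pi_k>0$. An agent of type $k$ generates independent, bounded, nonnegative rewards, with density $f_k$ relative to a common measure. The mean rewards $R_k$ are distinct. For a distribution $q$ over types, let $R(q)=\sum_kq_kR_k$. An agent's ***record*** is the list $h=(r_1,\dots,r_t)$ of his rewards, and $L_k(h)=\prod_sf_k(r_s)$ is its likelihood.

A ***rule*** is a stopping time $\tau\in\{1,2,\dots,\infty\}$ for the record. It gives the incumbent's tenure, and is applied afresh to each new agent. Put
$$x_k(\tau)=1-E_k[\delta^\tau]\in[1-\delta,1].$$
Since the problem restarts at each dismissal, $1-\delta$ times the expected discounted reward from $\tau$ is
$$v(\tau)=\frac{\sum_k\pi_kR_kx_k(\tau)}{\sum_k\pi_kx_k(\tau)}.\tag{1}$$
Let $v^*=\max_\tau v(\tau)>0$. The maximum is attained, and strategies that recall dismissed agents do no better (Banks and Sundaram (1990), Theorems 0 and 1; see also (1992a)). The loss of $\tau$ is $v^*/v(\tau)$.

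### 2.2 Myopic and linear rules

The ***myopic rule with prior $q$ and standard $c$*** retains the incumbent if and only if
$$\sum_kq_k(R_k-c)L_k(h)>0.$$
That is, it retains him when his expected reward next period, computed from $q$, exceeds $c$. The rule of Banks and Sundaram has $q=\pi$ and $c=R(\pi)$.

More generally, any vector of weights $w\in\mathbb R^K$ defines a ***score*** $\sum_kw_kL_k(h)$. A ***linear rule*** retains when its score is positive, dismisses when it is negative, and resolves all ties in the same way. An ***$m$-linear rule*** retains at a record when at least one of $m$ given linear rules does. Its dismissal region is thus an intersection of $m$ half-spaces of beliefs.

The following example shows that adjusting the standard alone achieves little. Let $\eta=1-\delta\le1/10$ and $\pi=(\eta,\frac12,\frac12-\eta)$. Type 1 pays $1/(8\eta^2)$ with probability $\eta$, and $0$ otherwise. Type 2 always pays $1$. Type 3 pays $0$ or $\eta$ with equal probability. Dismissing at the first reward equal to $1$ or $\eta$ gives $x_1=1$, $x_2=\eta$ and $x_3\le2\eta$. Hence $v^*\ge1/(20\eta)$.

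Now take $q=\pi$. If $c<1$, type 2 is never dismissed, so $v\le2R(\pi)\le2$. If $c\ge1$, a first reward of $0$ leads to dismissal, because it leaves an expected reward of at most $(1+\eta)/2$. Then $x_1\le2\eta$ and $v\le5/4$. The loss is at least $H/40$ in both cases.

## 3. A guarantee for myopic rules

The payoff from a fixed plan is linear in the belief, as in Smallwood and Sondik (1973). We use the linear function that asks whether it would pay to start the optimal plan over again on the present incumbent. For $u\in\mathbb R^K$, let
$$\Phi(u)=\sup_\tau\sum_ku_kx_k(\tau).$$

**Lemma 1.** *There is a rule $\sigma$ attaining $\Phi(u)$ with the following property. If $\tau$ is the linear rule with weights $w_k=u_kx_k(\sigma)$ that dismisses at ties, then*

*i) $\tau\le\sigma$;*

*ii) $\sum_k\max\{u_k,0\}\,x_k(\tau)\ge\Phi(u)$.*

**Proof.** The problem defining $\Phi(u)$ is a discounted stopping problem in which type $k$ yields the flow payoff $(1-\delta)u_k/\pi_k$ and stopping yields zero. The value of continuing at $h$ is a positive multiple of $\Phi(uL(h))$, the product being taken by coordinates. By Blackwell (1965), it is optimal to stop at the first $t\ge1$ with $\Phi(uL(h))\le0$. Call this rule $\sigma$. Since
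$$\sum_kw_kL_k(h)=\sum_ku_kL_k(h)\,x_k(\sigma)\le\Phi(uL(h)),$$
the score is nonpositive whenever $\sigma$ stops. This gives (i).

Integrating the score over the records at which $\tau=t$ gives $\sum_kw_kP_k(\tau=t)\le0$. Summing over $t$,
$$\sum_kw_kP_k(\tau=\infty)\ge\sum_kw_k=\Phi(u).$$
Part (ii) follows because $w_k\le\max\{u_k,0\}$ and $P_k(\tau=\infty)\le x_k(\tau)$. QED

**Theorem 1.** *In every instance of the model,*

*i) there is a myopic rule with loss at most $1+\ln H$, whose prior satisfies $q\ge\pi/H$ and $R(q)\ge R(\pi)$;*

*ii) there is a myopic rule with loss at most $9K$.*

**Proof.** (i) For $0\le c<v^*$, apply Lemma 1 with $u_k=\pi_k(R_k-c)$. Call the resulting rules $\sigma_c$ and $\tau_c$, and put $U(c)=\Phi(u)$ and $A(c)=\sum_k\pi_kx_k(\sigma_c)\le1$. Evaluating the objective at a rule attaining $v^*$ gives
$$U(c)\ge(v^*-c)/H>0.\tag{2}$$
The rule $\tau_c$ is myopic, with standard $c$ and prior $q_k=\pi_kx_k(\sigma_c)/A(c)\ge\pi_k/H$. Moreover $R(q)-c=U(c)/A(c)\ge U(c)\ge R(\pi)-c$. Lemma 1 bounds both the numerator and the denominator in (1), and yields
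$$v(\tau_c)\ge U(c)/A(c).$$

The function $U$ is a supremum of affine functions with slopes in $[-1,0]$, and $-A(c)$ is a subgradient at $c$. So $U$ is Lipschitz, and $U'=-A$ almost everywhere. Let $s=v^*/(1+\ln H)$, and suppose $v(\tau_c)<s$ for all $c$. Then $U(0)<s$, and $(\ln U)'\le-1/s$ almost everywhere. Hence $U(c)<se^{-c/s}$. At $c=v^*-s=s\ln H$ this reads $U(c)<s/H$, contradicting (2).

(ii) Let $\tau^*$ attain $v^*$, and write $x_k^*=x_k(\tau^*)$ and $A=\sum_k\pi_kx_k^*$. Choose a type $g$ with $\pi_gR_gx_g^*\ge v^*A/K$. In particular $R_g\ge v^*/K$. Put $b=\pi_gR_g$ and $\lambda=v^*/(12K)$, and call a type *low* if its mean is below $R_g$. Apply Lemma 1 with $u_g=b$, with $u_k=-\lambda\pi_k$ for low $k$, and with $u_k=0$ otherwise.

Consider the rule that gives each agent $j=\lceil2/x_g^*\rceil\le3/x_g^*$ successive trials under $\tau^*$, erasing his record between trials. It has $x_k=1-(1-x_k^*)^j\le jx_k^*$ for all $k$, and $x_g\ge1-e^{-2}$. Therefore
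$$\Phi(u)\ge(1-e^{-2})b-3\lambda A/x_g^*\ge0.85b-0.25b=0.6b.$$
It follows that $\sum_{\rm low}\pi_kx_k(\sigma)\le0.4b/\lambda$.

Let $N$ be the numerator of (1) for the linear rule $\tau$. By Lemma 1, $N\ge0.6b$, and the low types contribute at most $0.4b/\lambda\le8KN/v^*$ to the denominator. The other types contribute at most $N/R_g\le KN/v^*$. So $v(\tau)\ge v^*/(9K)$. Finally, $\tau$ is myopic: take $c$ below $R_g$ and above all smaller means, and take $q_k$ proportional to $w_k/(R_k-c)\ge0$. QED

The prior in part (i) has a simple meaning. It is the distribution of types among officeholders under $\sigma_c$, weighted by discounted time in office. The principal treats each newcomer as though he were a typical incumbent.

## 4. Finite designs

We build the lower bounds from finite experiments. A ***design*** consists of a discount factor, a finite set of outcomes, and a finite set of types. Each type is labelled *good* or *bad*, and has an outcome distribution and a mass $\mu_k>0$. With some probability $a>0$, common to all types, the outcome names the type. Put $T_k=x_k/(1-\delta)$, and define the ***efficiency*** of a rule by
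$$e(\tau)=\frac{\sum_{\rm good}\mu_kx_k(\tau)}{\sum_{\rm bad}\mu_kT_k(\tau)}.$$

Call a rule ***$m$-regular*** if there are $m$ weight vectors, each with at most one zero coordinate, such that the rule retains when some score is positive and dismisses when all scores are negative. Its decisions at other records are arbitrary.

**Lemma 2.** *Let $\rho>0$. Suppose that in some design every $m$-regular rule has efficiency at most $E$, while some rule $\tau^\circ$ has efficiency above $\rho E$. Then, with the same types and discount factor,*

*i) there is an instance in which every $m$-linear rule has loss at least $\rho$;*

*ii) for each $D\ge1$ there is an instance, with densities positive throughout $[0,2]$, in which every myopic rule with $q\ge\pi/D$ has loss at least $\rho$.*

**Proof.** (i) Given an $m$-linear rule, subtract $\epsilon$ from all weights of each score that dismisses at ties, and add $\epsilon$ to all weights of the others. For small $\epsilon>0$ the new rule is $m$-regular, and agrees with the old one on all possible records up to any given length. Because of discounting, $m$-linear rules also have efficiency at most $E$.

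Now let $\pi_k$ be proportional to $\mu_k$ for bad types, and to $\epsilon\mu_k$ for good types. Let the outcomes naming a good type pay $1$, and all others $0$. By (1),
$$v(\tau)=a\epsilon H\,e(\tau)\,(1+O(\epsilon))$$
uniformly in $\tau$. For small $\epsilon$, then, $v(\tau^\circ)$ exceeds $\rho v(\tau)$ by a fixed positive amount whenever $e(\tau)\le E$.

Finally, replace the payment for each outcome by a uniform draw from a short interval just above it, using disjoint intervals in $[0,2]$. The reward now identifies the outcome, and likelihood ratios are those of the design. The means move arbitrarily little, and can be made distinct by moving the intervals of the naming outcomes. The strict inequality is preserved.

(ii) In this instance, mix each $f_k$ with the uniform density on $[0,2]$, giving the latter weight $\eta$. Suppose that along a sequence $\eta\to0$ there are myopic rules with $q\ge\pi/D$ and loss below $\rho$. We may take their standards in $[-1,2]$. Pass to a subsequence along which $q$, $c$, and the decision at each finite sequence of outcomes all converge. The limiting weights $q_k(R_k-c)$ have at most one zero, so the limiting rule $\tau$ is $m$-regular. Values converge because of discounting. Hence $v(\tau^\circ)\le\rho v(\tau)$, a contradiction. QED

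Our two designs share the following conventions. In each period a ***level*** in $\{0,\dots,n+1\}$ is drawn, independently of the type and the past, with higher levels much rarer. Level $0$ gives a blank outcome, and level $n+1$ names the type. The principal sees only outcomes.

We interpret discounting by letting each period be the *last* with probability $1-\delta$, independently of everything else. Then $x_k$ is the probability that the first agent hired serves in the last period, given that his type is $k$. Similarly, $T_k$ is the expected number of periods he serves. The ***stage*** of a period is the highest level drawn in earlier periods, and is initially $0$. A period is an ***$i$-break*** if it is the last or its level exceeds $i$.

In both designs, a single period screens an agent for $n$ kinds of talent at once, each signalled by a rare *tip*. A good rule follows up every tip. We show that a linear rule can follow up tips at many levels only by retaining bad agents for too long.

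## 5. Can a linear rule cope with many types?

**Theorem 2.** *Let $n\ge2$, $m\ge1$ and $0<\rho<n/(m+1)$. For every $\delta$ close enough to one there is an instance with $K=2n+1$ types, and densities that may vanish, in which every $m$-linear rule has loss at least $\rho$.*

**Proof.** Let $\xi$ be the reciprocal of a large integer. Terms $o(1)$ vanish as $\xi\to0$ with $n$ fixed, uniformly over rules. Set
$$\theta=\xi^3,\qquad p=1-\xi-\theta,\qquad J=\xi^{-2},\qquad\gamma=\theta^J\xi^{2n+5},$$
and suppose $1-\delta\le\gamma^{2n+2}$. Level $i\ge1$ has probability $a_i=\gamma^i$. For $1\le i\le n$, an $i$-break then has probability at most $\theta a_i$.

The good types are $g_1,\dots,g_n$, where $g_i$ has mass $1/(\xi a_i)$. The bad types are $0$, with mass $1$, and $b_1,\dots,b_n$, each with mass $\xi$. Let $Z_i=\{0\}\cup\{g_j,b_j:j>i\}$. Given level $i\in\{1,\dots,n\}$, outcomes are distributed as follows.

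| Type | Outcomes and their probabilities |
|---|---|
| $g_i$ | $\text{pass}_i$: $p$; $\ \text{tip}_i$: $\xi$; $\ \text{echo}_i$: $\theta$ |
| any type in $Z_i$ | $\text{pass}_i$: $p-\xi^2$; $\ \text{tip}_i$: $\theta$; $\ \text{fail}_i$: $\xi+\xi^2$ |
| $b_i$ | $\text{tip}_j$: $\theta$, for each $j$ with $i<j\le n$; $\ \text{echo}_i$ otherwise |
| $g_l$ or $b_l$, with $l<i$ | a separate outcome $*$ |

Before the first period of level at least $i$, all types in $Z_{i-1}$ behave identically. These include $0$, $g_i$ and $b_i$. Let $T^d$ be the expected number of periods that type $0$ serves at stage $d$, and let $T^{<i}=\sum_{d<i}T^d$. The denominator of $e$ is $C=T_0+\xi\sum_iT_{b_i}$.

*Step 1. Some rule has efficiency at least $n-o(1)$.*

Dismiss after one period unless the outcome is a tip. After $\text{tip}_i$, dismiss at the first $\text{fail}_i$, or the first $\text{echo}_l$ with $l<i$. Type $g_i$ produces neither, so $x_{g_i}\ge\xi a_i$.

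A bad type in $Z_i$ produces $\text{tip}_i$ with probability $\theta a_i$, and then lasts at most $1/(\xi a_i)$ further periods on average. For $b_l$ with $l<i$, the corresponding figures are $\theta a_l$ and $2/a_l$. Thus every bad type has $T_k=1+o(1)$, and $C=1+o(1)$.

Now fix an $m$-regular rule. For any one of its scores, write $w_i$ for the weight of $g_i$, $\beta_i$ for the weight of $b_i$, and $z_i$ for the total weight of $Z_i$.

*Step 2. We may assume that $\beta_i\le0$ for all $i$ and all scores.*

Otherwise $b_i$ is kept forever if his first outcome names him, so $C\ge\xi a_{n+1}H\ge\xi\gamma^{-n-1}$. The numerator of $e$ is at most $2\gamma^{-n}/\xi$. Hence $e\le1$.

Call level $i$ *costly* if some score satisfies one of
$$\text{(a) } z_i>0;\qquad\text{(b) } z_i\le0<pw_i+(p-\xi^2)z_i;\qquad\text{(c) } \theta^Jw_i>|\beta_i|.$$

*Step 3. If level $i$ is costly and $\xi$ is small, then $T^{<i}\le2\xi C$.*

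In each case we consider a period served at a stage below $i$, and count the service that follows if the stage moves to $i$ in that period. This move occurs at most once, so we may sum over periods.

(a) With probability at least $\delta\xi a_i$, type $0$ produces $\text{fail}_i$ and the period is not the last. The score is then a positive multiple of $z_i$, and remains so until an $i$-break. The wait averages at least $1/(\theta a_i)$ periods. Hence $T^i\ge\delta\xi^{-2}T^{<i}$.

(b) With probability $\delta(p-\xi^2)a_i$, type $0$ produces $\text{pass}_i$ and the period is not the last. After $j\ge1$ such passes, and no other period of level at least $i$, the score is a positive multiple of $p^jw_i+(p-\xi^2)^jz_i>0$. This run ends at an $i$-break or at a different outcome of level $i$. In each period that has probability at most $\kappa a_i$, where $\kappa=\xi+\xi^2+2\theta$. Hence $T^i\ge(1-o(1))T^{<i}/\xi$.

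(c) With probability $(1-o(1))a_i$, type $b_i$ produces $\text{echo}_i$ and the period is not the last. After $j\le J$ echoes, and no other period of level at least $i$, the score is a positive multiple of a number at least $\theta^Jw_i-|\beta_i|>0$. The wait from an echo to the next $i$-break or period of level $i$ averages at least $1/((1+\theta)a_i)$. With probability at least $1-(n+2)\theta$, it ends in another echo that is not in the last period. Since $J\theta=\xi$, we obtain $\xi T_{b_i}\ge(1-o(1))\xi JT^{<i}=(1-o(1))T^{<i}/\xi$.

*Step 4. If no level above $d$ is costly, tips are followed up at no more than $m$ of those levels.*

Precisely, for $d<i\le n$ call level $i$ *open at $d$* if some score satisfies
$$a_i(\xi w_i+\theta z_i)+\theta\sum_{d<l<i}a_l\beta_l\ge0.\tag{3}$$
A record generated by type $0$ with highest level $d$ has the same likelihood under all types in $Z_d$. If $\text{tip}_i$ is appended to it, the score becomes a positive multiple of the left side of (3), plus nonpositive terms from the types $b_l$ with $l\le d$. So the agent is dismissed unless $i$ is open at $d$. We claim that each score satisfies (3) for at most one $i>d$.

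Since no level $l>d$ is costly, we have $z_l\le0$ and $w_l\le(1-\xi^2/p)|z_l|$ for such $l$. Therefore
$$z_{l-1}=z_l+w_l+\beta_l\le\xi^2z_l.$$
For $d<i<j$ this gives $|z_i|\ge\xi^{2n}|z_j|\ge\xi^{2n}w_j$. Suppose one score satisfies (3) at both $i$ and $j$. The inequality at $i$ gives $w_i\ge\xi^2|z_i|\ge0$, and the one at $j$ gives $w_j\ge\xi^2|\beta_i|/\gamma$. As (c) fails at $i$,
$$|\beta_i|\ge\theta^Jw_i\ge\theta^J\xi^{2n+2}w_j\ge\theta^J\xi^{2n+4}|\beta_i|/\gamma=|\beta_i|/\xi.$$
Thus $\beta_i=0$ and $w_i=0$, contrary to regularity.

*Step 5. The rule has efficiency at most $m+1+o(1)$.*

Let $S$ be the first period that has level $i$ or is an $i$-break. To serve in the last period, $g_i$ must serve in period $S$. The cases in which $S$ is a break or an echo contribute at most $2\theta a_iT_0$ to $x_{g_i}$. The case of a tip contributes at most $\xi a_i\sum T^d$, summed over the $d<i$ at which $i$ is open.

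In the remaining case, $S$ begins a run of passes as in Step 3(b). Let $Q_k$ be the probability that this happens and that type $k$ serves in the period ending the run. All periods of the run after $S$ have stage $i$, so $Q_0\le\kappa a_iT^i$. The first pass is $p/(p-\xi^2)$ times as likely under $g_i$ as under $0$. After it, couple the two types so that they have the same levels, the same last period and the same outcomes below level $i$, and so that $g_i$ passes whenever $0$ does. The run of type $0$ ends no later, and the two records agree until it ends. Hence $Q_{g_i}\le Q_0\,p/(p-\xi^2)$.

Adding the cases,
$$\frac{x_{g_i}}{\xi a_i}\le2\xi^2T_0+\sum_{d<i:\ i\text{ open at }d}T^d+(1+o(1))T^i.$$
Let $i^*$ be the highest costly level, or $0$ if there is none. Summed over $i$, the middle terms are at most $nT^{<i^*}+mT_0$, by Step 4. By Step 3 the whole sum is at most $(m+1+o(1))C$.

Steps 1 and 5 and Lemma 2 complete the proof. QED

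Taking $m=1$, the worst-case loss of the best linear rule with $K$ types lies between $(K-1)/4$ and $9K$, for every odd $K\ge5$.

## 6. The dependence on patience

The preceding design uses few types, but its levels are extremely far apart. With more types we can bring the levels within a polynomial factor of each other.

**Theorem 3.** *Let $n\ge2$, $m\ge1$ and $H\ge(4mn^3)^{n+1}$. There is an instance with finitely many types, and densities that may vanish, in which every $m$-linear rule has loss at least $n/40$.*

**Proof.** Let $M=mn$, $\gamma=1/(4mn^3)$ and $a_i=\gamma^i$. Fix an alphabet of $M$ letters. For each $1\le i\le n$ and each word of length $i$ there is a good type of *rank* $i$, with mass $M^{-i}/a_i$. For each word of length $n$ there is also a bad type, with rank $n+1$ and mass $M^{-n}$.

Level $n+1$ has probability $a_{n+1}$. A period of level $i\in\{1,\dots,n\}$ is of one of four kinds. In all four, types of rank below $i$ produce $*$. For any other type, let $\alpha$ be the first $i-1$ letters of its word, and $y$ the next letter.

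| Kind | Probability | Outcome |
|---|---|---|
| identification | $2nMa_i$ | $(\text{id},\alpha,y)$ |
| rumor | $2(M-1)a_i$ | $(\text{tip},\alpha,y')$, with $y'$ uniform among the letters other than $y$ |
| test | $a_i$ | $(\text{tip},\alpha,y)$ for rank $i$; otherwise $(\text{fail},\alpha,y)$ |
| quiz | $a_i$ | $(\text{pass},\alpha,y)$ for rank $i$; otherwise $(\text{pass},\alpha,y)$ or $(\text{fail},\alpha,y)$, equally likely |

Level $i$ has total probability at most $3nMa_i$. An $i$-break therefore has probability at most $3nMa_{i+1}/(1-\gamma)\le a_i/n$. The case $i=0$ shows that the positive levels have total probability below one.

Let $T$ be the expected service of a uniformly chosen bad type, and $T^i$ the part of it at stage $i$. Let $X_i$ be the average of $x_k$ over the good types of rank $i$. Then
$$e=\frac1T\sum_{i=1}^n\frac{X_i}{a_i}.$$

*Step 1. Some rule has efficiency above $n/2$.*

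Dismiss after one period unless the outcome is a tip. After $(\text{tip},\alpha,y)$ at level $i$, wait for an identification at level $i$. Keep the agent forever if it shows the letter $y$, and dismiss him otherwise. Then $X_i\ge a_i$. Bad types produce tips only through rumors, so
$$T\le1+\sum_{i=1}^n\frac{2(M-1)a_i}{2nMa_i}<2.$$

Now fix an $m$-regular rule, a level $i\in\{1,\dots,n\}$, and a word $\alpha$ of length $i-1$. For any one score, let $w_y$ be the weight of the good type $\alpha y$ of rank $i$. Let $s_y$ be the total weight of all types of rank at least $i$ whose words begin with $\alpha y$.

Below level $i$, all types of rank at least $i$ with prefix $\alpha$ behave identically. So if a period of stage below $i$ produces $(\text{id},\alpha,y)$, $(\text{pass},\alpha,y)$ or $(\text{tip},\alpha,y)$, the score becomes a positive multiple of, respectively,
$$s_y,\qquad w_y+s_y,\qquad w_y+2\sum_{y'\ne y}s_{y'}.\tag{4}$$
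Say that a score *accepts* $y$ if the third expression is nonnegative. Let $\phi(\alpha)$ be the fraction of letters accepted by some score. For a uniformly chosen bad type, let $F_i$ be the expected sum of $\phi(\alpha)$ over the periods he serves at stages below $i$, where $\alpha$ is his prefix.

*Step 2. $F_i\le12T^i+T/n$.*

Consider one such period. Given $\alpha$ and the past, the agent's letter $y$ is uniform. Suppose the period produces an identification or a pass at level $i$ that makes some score positive. Until an $i$-break, or a test or quiz at level $i$, every further outcome is equally likely under all types still possible. The score therefore stays positive. Since $\delta\ge1/2$, the agent serves on average at least $\delta/(3a_i)\ge1/(6a_i)$ periods at stage $i$.

If some score has some $s_y>0$, the corresponding identification has probability $2na_i$. The period then contributes at least $n/3\ge\phi(\alpha)/12$ to $T^i$.

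Otherwise $s_y\le0$ for all letters and all scores. Let $Y$ be the set of letters for which some score has $w_y+s_y>0$. A pass with $y\in Y$ has probability $a_i|Y|/(2M)$, so the period contributes at least $|Y|/(12M)$ to $T^i$.

Suppose one score accepts two distinct letters $y,y'\notin Y$. By (4), $w_y\ge-2s_{y'}\ge0$, and $-2s_{y'}\ge2w_{y'}$ because $y'\notin Y$. By symmetry, $w_{y'}\ge0$ and $w_{y'}\ge2w_y$. Both weights are then zero, contrary to regularity. Hence $\phi(\alpha)\le(|Y|+m)/M=|Y|/M+1/n$.

In either case the period contributes at least $(\phi(\alpha)-1/n)/12$. Summing over periods proves the step.

*Step 3. The rule has efficiency at most $20$.*

Take a uniformly chosen good type of rank $i$. Let $S$ be the first period that is an $i$-break, a test at level $i$, or the second quiz at level $i$. To serve in the last period, he must serve in period $S$.

Any history of levels, kinds and outcomes preceding $S$ is at most twice as likely for him as for a uniformly chosen bad type, since it contains at most one quiz at level $i$. The probability that he serves in $S$ at stage $i$ is therefore at most $2\cdot3a_iT^i$.

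At stages below $i$ the two histories have the same distribution, jointly with the first $i$ letters of the word. If $S$ occurs at such a stage, it is a break or a test. Breaks contribute at most $a_iT/n$. After a test he is retained only if his letter is accepted, which contributes at most $a_iF_i$. By Step 2,
$$X_i/a_i\le6T^i+T/n+F_i\le18T^i+2T/n.$$
Summing over $i$ gives $e\le20$.

Steps 1 and 3 and Lemma 2 complete the proof. QED

Take $m=1$ and the largest admissible $n$. With Theorem 1, this places the worst-case loss of the best linear rule, over all numbers of types, between
$$\Big(\frac1{120}-o(1)\Big)\frac{\ln H}{\ln\ln H}\qquad\text{and}\qquad1+\ln H\tag{5}$$
as $\delta\to1$. The lower bound keeps its order when $m$ is a fixed power of $\ln H$. To guarantee a loss below $n/40$, a polyhedral dismissal region needs more than $H^{1/(n+1)}/(4n^3)$ faces.

Part (ii) of Lemma 2 applies to both designs, and gives the following.

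**Corollary.** *Fix $D\ge1$ and $m=1$. The bounds of Theorems 2 and 3 hold in instances whose densities are positive throughout a common interval, for all myopic rules with $q\ge\pi/D$.*

When $D=H$, this class contains the rule of Theorem 1(i). For that class, both sides of (5) hold under the original common support assumption.

## 7. Extensions and open questions

Three questions remain. First, we have not closed the gap of order $\ln\ln H$ in (5). Lemma 1 gives little credit for good types who are seldom retained, and a smaller upper bound would presumably have to count several such types at once.

Second, with everywhere positive densities our lower bounds cover only myopic rules whose prior satisfies $q\ge\pi/D$. When no type is ever ruled out, an extremely large weight on one type can act as a clock, which runs down as evidence against that type accumulates. We do not know whether such clocks reduce the worst-case loss.

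Third, our designs do not have monotone likelihood ratios, and they rely on there being many distinct kinds of talent. It would be interesting to know whether, when types are ordered by likelihood ratio, some myopic rule always has loss bounded by an absolute constant.
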